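# ON ITERATIONS WITH PRESCRIBED COEFFICIENTS FOR THE VARIATIONAL INCLUSION AND THE SPLIT FIXED POINT PROBLEM WITHOUT DEMICLOSEDNESS

Claude

*Autonomous unpublished manuscript*

*This paper asks whether an iteration whose coefficients are fixed in advance can dispense with demiclosedness. Memory is unlimited, and the coefficients may be negative or random. Suppose that such an iteration converges to the nearest fixed point of every Lipschitz directed operator in finite dimensions. We prove that on $\ell^2$ it then fails to converge, even weakly, to the unique fixed point of some directed operator with Lipschitz constant arbitrarily close to one. This refutes a remark of Zhao and Yin for every admissible choice of their parameters. On the other hand, for each random solvable problem with Lipschitz quasi-pseudocontractive operators in a separable space, suitable prescribed coefficients give strong convergence almost surely.*

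**Keywords:** Variational inclusion, split fixed point, directed operator, demiclosedness, prescribed coefficients.

**MSC2020:** 47J25, 47H09, 65J15.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces. The variational inclusion (VI) asks for $x\in H_1$ such that
$$0\in f(x)+g(x),\tag{1}$$
where $f:H_1\to2^{H_1}$ is maximal monotone and $g:H_1\to H_1$ is $\omega$-inverse strongly monotone. Given $\psi:H_1\to H_1$, $\varphi:H_2\to H_2$ and a bounded linear operator $A:H_1\to H_2$, the split fixed point problem (SFPP) asks for
$$x\in Fix(\psi)\quad\text{with}\quad Ax\in Fix(\varphi).\tag{2}$$
We write $\Gamma$ for the set of common solutions and assume $\Gamma\neq\emptyset$. Three special cases are worth recording.

(i) If $f$ is a normal cone, (1) is a variational inequality.

(ii) If $\psi$ and $\varphi$ are metric projections, (2) is a split feasibility problem.

(iii) If $f=g=0$ and $\varphi=I$, then $\Gamma=Fix(\psi)$.

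Censor and Segal [5] formulated the SFPP for directed operators. Moudafi [12] treated demicontractive operators, and Yao, Liou and Yao [17] treated quasi-pseudocontractive ones. Zhao and Yin [18] combined (1) and (2). With $J=(I+\sigma f)^{-1}(I-\sigma g)$, their method reads
$$\begin{cases}s_n=\big(I-\mu A^*(I-\varphi_n)A\big)Jx_n,\\ x_{n+1}=\psi_n\big(\lambda_n\phi(x_n)+(I-\lambda_nB)s_n\big),\end{cases}\tag{3}$$
where
$$\varphi_n=(1-\alpha_n)I+\alpha_n\varphi\big((1-\eta_n)I+\eta_n\varphi\big),\qquad \psi_n=(1-\beta_n)I+\beta_n\psi\big((1-\gamma_n)I+\gamma_n\psi\big).$$
As in [11], $\phi$ is a $\kappa$-contraction, and $B$ is bounded and self-adjoint with $\langle Bx,x\rangle\ge\varpi\|x\|^2$, where $\varpi>\kappa$. For Lipschitz pseudocontractions, Zhao and Yin proved strong convergence to the unique $q^\dagger\in\Gamma$ satisfying
$$\langle\phi(q^\dagger)-Bq^\dagger,z-q^\dagger\rangle\le0,\quad\forall z\in\Gamma.\tag{4}$$
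For $B=I$ and $\phi\equiv u$, this is the solution nearest to $u$.

In [18, Remark 3.1] the same conclusion is asserted for quasi-nonexpansive, directed and demicontractive operators. These classes do not obey the demiclosedness principle used in the proof. Other authors assume demiclosedness separately. Maingé [10] does so for the viscosity method, and Combettes and Glaudin [6] do so for mean value and inertial iterations of a single operator.

The assumption can be avoided. Bauschke, Chen and Wang [1] showed that a shrinking projection method, of the type introduced in [14], finds the nearest fixed point of every continuous quasi-nonexpansive operator. Its coefficients, however, are computed from inner products during the run. This suggests the following question.

*Can the remark in [18] be made true by some iteration which, like (3), has all its coefficients prescribed?*

The purpose of this paper is to answer this question. Theorem 3.1 shows that no such iteration converges to $q^\dagger$ for all Lipschitz directed operators, already in case (iii). Theorem 3.2 shows that prescribed coefficients do suffice for almost all problems drawn from any given distribution in a separable space.

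The counterexamples in [3, 7, 8] each concern one method for nonexpansive operators, and weak convergence survives in them. Theorem 3.1 concerns a whole class of methods, and weak convergence to the solution is lost. Its proof rests on the fact that an iteration with prescribed coefficients cannot detect a change of inner product.

## 2. Preliminaries

Let $H$ be a real Hilbert space. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, $proj_C$ is the metric projection onto $C$, and $t_+=\max\{t,0\}$.

**Definition 2.1.** Let $T:H\to H$ have a fixed point and satisfy
$$\|Tx-q\|^2\le\|x-q\|^2+k\|x-Tx\|^2,\quad\forall x\in H,\ q\in Fix(T).\tag{5}$$
Then $T$ is called *quasi-pseudocontractive* if $k=1$, *demicontractive* if $k<1$, *quasi-nonexpansive* if $k=0$, and *directed* if $k=-1$. We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$ imply $Tz=z$.

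The fixed point set of a quasi-nonexpansive operator is closed and convex. For $k=-1$, inequality (5) is equivalent to
$$\|x-Tx\|^2\le\langle x-Tx,x-q\rangle.\tag{6}$$

**Definition 2.2.** *Words* in a symbol $\mathsf T$ are the formal expressions generated by three rules:

- $I$ is a word;
- if $w$ is a word, so is $\mathsf Tw$;
- if $w,w'$ are words and $a,b\in\mathbb R$, so is $aw+bw'$.

A word is *averaging* if the last rule is used only with $a,b\ge0$ and $a+b=1$. Substituting an operator $T$ for $\mathsf T$ gives an operator $w[T]$.

A word is described by one of countably many formulas and finitely many real coefficients. A *random word* is one for which these data are random variables. For operators on $H$ we put
$$d(T,T')=\sup_{x\in H}\frac{\|Tx-T'x\|}{1+\|x\|}.$$

**Lemma 2.1.** *Let $w$ be a word.*

(i) *If $E$ is a linear subspace with $T(E)\subset E$, then $w[T]$ and $w[T|_E]$ agree on $E$.*

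(ii) *If $T$ is continuous, $d(T_k,T)\to0$ and $u_k\to u$, then $w[T_k](u_k)\to w[T](u)$.*

(iii) *If $w$ is averaging and $T$ is quasi-nonexpansive, then $\|w[T](x)-q\|\le\|x-q\|$ for $q\in Fix(T)$.*

*Proof.* Use induction on the formation of $w$. For (ii), note that
$$\|T_ky_k-Ty\|\le d(T_k,T)(1+\|y_k\|)+\|Ty_k-Ty\|.\qquad\square$$

**Lemma 2.2** ([16]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

From now on, $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. The next lemma isolates the usual viscosity argument, cf. [10, 11].

**Lemma 2.3.** *Let $\Gamma\subset H$ be nonempty, closed and convex, and let $\phi$, $B$, $q^\dagger$ be as in (4). Suppose that $d_n\ge0$ and*
$$y_n=\lambda_n\phi(x_n)+(I-\lambda_nB)x_n+o(\lambda_n),\qquad\|x_{n+1}-q^\dagger\|^2\le\|y_n-q^\dagger\|^2-d_n.$$
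*Then $\{x_n\}$ is bounded and $y_n-x_n\to0$. Moreover, $x_n\to q^\dagger$ provided that, for all subsequences,*
$$d_{n_i}\to0\ \text{ and }\ y_{n_i}\rightharpoonup z\quad\Longrightarrow\quad z\in\Gamma.\tag{7}$$

*Proof.* Put $\theta=\varpi-\kappa$ and $R_n=I-\lambda_n(B-\phi)$. For large $n$ we have $\|I-\lambda_nB\|\le1-\lambda_n\varpi$, so $R_n$ is $(1-\theta\lambda_n)$-Lipschitz. Write
$$y_n-q^\dagger=R_nx_n-R_nq^\dagger+\lambda_nh_n,\qquad h_n\to\phi(q^\dagger)-Bq^\dagger.$$
Then $\|x_{n+1}-q^\dagger\|\le(1-\theta\lambda_n)\|x_n-q^\dagger\|+\lambda_n\|h_n\|$, which gives the first assertion. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ yields
$$\|x_{n+1}-q^\dagger\|^2\le(1-\theta\lambda_n)\|x_n-q^\dagger\|^2+\lambda_nb_n,\qquad b_n=2\langle h_n,y_n-q^\dagger\rangle-\frac{d_n}{\lambda_n}.$$
Suppose that $b_{n_i}\ge c>0$ along a subsequence. Then $d_{n_i}\to0$, and we may assume $y_{n_i}\rightharpoonup z$. By (7) and (4), $\limsup b_{n_i}\le0$, a contradiction. Thus Lemma 2.2 applies. □

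**Lemma 2.4** (cf. [9, 17]). *Let $T$ be $L$-Lipschitz and quasi-pseudocontractive, and let $0<\eta<1/(1+\sqrt{1+L^2})$. Put $\widetilde T=(1-\eta)I+\eta T((1-\eta)I+\eta T)$ and $c=\eta^2(1-2\eta-\eta^2L^2)>0$. Then*
$$\|\widetilde Tx-q\|^2\le\|x-q\|^2-c\|x-Tx\|^2,\quad\forall x\in H,\ q\in Fix(T).$$

*Proof.* Let $y=(1-\eta)x+\eta Tx$ and $r=\|x-Tx\|$. Expanding the convex combinations gives
$$\|y-q\|^2\le\|x-q\|^2+\eta^2r^2,\qquad\|y-Ty\|^2\le(1-\eta)\|x-Ty\|^2+\big(\eta^3L^2-\eta(1-\eta)\big)r^2.$$
By (5), $\|Ty-q\|^2$ is at most the sum of the two right-hand sides. Insert this bound into
$$\|\widetilde Tx-q\|^2=(1-\eta)\|x-q\|^2+\eta\|Ty-q\|^2-\eta(1-\eta)\|x-Ty\|^2.\qquad\square$$

**Lemma 2.5** ([2]). *For $\sigma\in(0,2\omega)$, the operator $J$ is averaged and its fixed points are the solutions of (1). In particular, $I-J$ is demiclosed at zero, and there is $c>0$ with $\|Jx-q\|^2\le\|x-q\|^2-c\|x-Jx\|^2$ for all $x$ and all $q\in Fix(J)$.*

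**Lemma 2.6** (Aumann's selection theorem, see [4]). *Let $(\Xi,\mathcal F,\mathbb P)$ be a complete probability space and let $H$ be separable. Every set in $\mathcal F\otimes\mathcal B(H)$ whose sections over $\Xi$ are nonempty contains the graph of a measurable map $\Xi\to H$.*

## 3. Main results

We first describe the iterations to which the negative result applies.

**Algorithm 3.1.** *Fix a sequence of words $\{w_n\}$, deterministic or random, which does not depend on the problem. Given an operator $T$ and a point $u$, put*
$$x_n=w_n[T](u),\quad n\ge0.\tag{8}$$

This covers every recursion $x_0=u$, $x_{n+1}=\sum_{k\le n}(a_{nk}x_k+b_{nk}Tx_k)$ with prescribed real coefficients. It also allows inner loops and restarts on a prescribed schedule.

**Theorem 3.1.** *Assume that Algorithm 3.1 satisfies the following condition.*

(C) *For every Lipschitz directed operator $T$ on a finite-dimensional real Hilbert space and every $u$, we have $x_n\to proj_{Fix(T)}(u)$ in probability.*

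*Let $H$ be separable and infinite-dimensional, and let $0<\varepsilon\le1$. Then there is a directed operator $T:H\to H$ such that*

(i) *$I-T$ is $\varepsilon$-Lipschitz and $Fix(T)=\{0\}$;*

(ii) *almost surely, there is a dense $G_\delta$ set of points $u\in H$ for which the sequence (8) has a subsequence converging weakly to a nonzero point.*

For deterministic words, the references to probability can be omitted.

*Proof.* **Step 1. The building blocks.** Let $e_0,e_1,\dots$ be an orthonormal basis, and write $x^{(j)}=\langle x,e_j\rangle$. For $j\ge1$, put
$$E_j=\operatorname{span}\{e_0,\dots,e_j\},\quad\tau_j(x)=\operatorname{dist}(x,E_j),\quad v_j=\frac{e_0+e_j}2,\quad\Sigma_j=\{tv_j:|t|\le1\}.$$
The projection onto $\Sigma_j$ is $P_jx=r_j(x)v_j$, where $r_j(x)$ is the point of $[-1,1]$ nearest to $x^{(0)}+x^{(j)}$. Define linear maps
$$\pi_0=I,\qquad\pi_kx=x-2x^{(k)}v_k\quad(k\ge1).$$
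For $k\ge1$, the map $\pi_k$ annihilates $v_k$ and fixes $E_{k-1}$ pointwise. For $\delta\ge0$, set
$$t_{j,\delta}(x)=\operatorname{sgn}(r_j(x))\big(|r_j(x)|-\tau_j(x)-\delta\big)_+,\qquad\rho_{j,\delta}(x)=\frac{(\|x\|-3\tau_j(x)-\delta)_+}{1+\|x\|},$$
$$W_{j,\delta}(x)=\rho_{j,\delta}(x)\big(x-t_{j,\delta}(x)v_j\big).$$

Fix $j$ and $\delta$, and drop these indices from $t$, $\rho$ and $W$. We claim that, for $k=0$ and for every $k>j$,
$$\langle\pi_kW(x),\pi_kx\rangle\ge\|\pi_kW(x)\|^2,\tag{9}$$
$$\langle\pi_kW(x),\pi_kx\rangle\ge\frac\delta{16}\rho(x)\|x\|\ge\frac\delta{16}\|W(x)\|.\tag{10}$$

Write $t=t(x)$ and $N=N(x)=x-tv_j$. Since $\pi_kv_j=v_j$ and $\|v_j\|^2=1/2$,
$$\langle\pi_kN,\pi_kx\rangle-\|\pi_kN\|^2=\frac t2\big(2\langle\pi_kx,v_j\rangle-t\big).$$
The number $2\langle\pi_kx,v_j\rangle$ equals $x^{(0)}+x^{(j)}$ if $k=0$. If $k>j$, it equals $x^{(0)}+x^{(j)}-x^{(k)}$, and $|x^{(k)}|\le\tau_j(x)$. By the definition of $t$, the bracket is therefore at least $\delta$ when $t>0$ and at most $-\delta$ when $t<0$. Hence
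$$\langle\pi_kN,\pi_kx\rangle\ge\|\pi_kN\|^2+\frac{\delta|t|}2.\tag{11}$$
As $0\le\rho\le1$, this proves (9). With $k=0$, it also gives $\|N\|\le\|x\|$, and so the second inequality in (10).

For the first inequality in (10), we may assume $\rho(x)>0$. Then $\|x\|>\delta$ and $\tau_j(x)<\|x\|/3$, whence
$$\|\pi_kx\|\ge\|x\|-\sqrt2\,\tau_j(x)\ge\|x\|/2.$$
If $|t|\ge\|x\|/4$, the right-hand side of (11) is at least $\delta\|x\|/8$. Otherwise $\|\pi_kN\|\ge\|x\|/4$, and it is at least $\|x\|^2/16\ge\delta\|x\|/16$. This proves (10).

Next, $t$ is $(1+\sqrt2)$-Lipschitz, so $N$ is $3$-Lipschitz. The numerator of $\rho$ is $4$-Lipschitz, so
$$|\rho(x)-\rho(y)|\le\frac{5\|x-y\|}{1+\|x\|}.$$
Replacing $\delta$ by $0$ changes $t$ and the numerator of $\rho$ by at most $\delta$. Together with $\|N(x)\|\le\|x\|$, these facts give
$$\|W(x)\|\le\|x\|,\qquad\|W(x)-W(y)\|\le8\|x-y\|,\qquad\|W_{j,\delta}(x)-W_{j,0}(x)\|\le2\delta.\tag{12}$$

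**Step 2. A change of inner product.** Let $a_1,\dots,a_j>0$ have sum at most $1/2$, and let $\delta_1,\dots,\delta_{j-1}>0$. Put
$$G_j=\sum_{i<j}a_iW_{i,\delta_i}+a_jW_{j,0},\qquad T_j=I-G_j.\tag{13}$$
The operator $T_j$ is Lipschitz and maps $E_j$ into itself. Choose $M>0$ with $M\delta_i\ge32$ for all $i<j$, and give $E_j$ the inner product
$$[x,y]=\langle x,y\rangle+M\langle\pi_jx,\pi_jy\rangle,$$
with norm $\|\cdot\|_*$. We claim that, for this inner product, $T_j|_{E_j}$ is directed, its fixed point set is $\Sigma_j$, and the metric projection onto $\Sigma_j$ is $P_j$.

Let $x\in E_j$ and $q\in\Sigma_j$. Since $\pi_jq=0$,
$$\|x-q\|_*^2=\|x-q\|^2+M\|\pi_jx\|^2.$$
This proves the assertion about $P_j$.

Put $W_i=W_{i,\delta_i}(x)$ for $i<j$ and $W_j=W_{j,0}(x)$. We show that
$$[W_i,x-q]\ge\tfrac12\|W_i\|_*^2,\quad1\le i\le j.\tag{14}$$
Since $\tau_j(x)=0$, we have $W_j=\frac{\|x\|}{1+\|x\|}(x-P_jx)$. So (14) for $i=j$ follows from the projection inequality $[x-P_jx,x-q]\ge\|x-P_jx\|_*^2$. For $i<j$, use $\|q\|\le1$, inequality (9) with $k=0$, and the average of (9) and (10) with $k=j$:
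$$\begin{aligned}[W_i,x-q]&=\langle W_i,x\rangle-\langle W_i,q\rangle+M\langle\pi_jW_i,\pi_jx\rangle\\&\ge\|W_i\|^2-\|W_i\|+\frac M2\|\pi_jW_i\|^2+\frac{M\delta_i}{32}\|W_i\|\\&\ge\frac12\|W_i\|_*^2.\end{aligned}$$
By the Cauchy–Schwarz inequality and (14),
$$\|G_j(x)\|_*^2\le\frac12\sum_{i\le j}a_i\|W_i\|_*^2\le[G_j(x),x-q].\tag{15}$$
Taking $x=q$ shows that $G_j$ vanishes on $\Sigma_j$. Conversely, if $G_j(x)=0$, then (15) forces $W_j=0$, so $x\in\Sigma_j$. Thus (15) is inequality (6), and the claim holds.

The values of a word do not depend on the inner product. Condition (C) and Lemma 2.1(i) therefore give
$$w_n[T_j](u)\to P_ju\ \text{ in probability as }n\to\infty,\quad\forall u\in E_j.\tag{16}$$

**Step 3. The choice of parameters.** We use a gliding hump argument. Take a dense sequence $\{z_i\}_{i\ge1}$ in $H$ with $z_i\in E_i$. We choose $a_j,n_j,\zeta_j,\delta_j$ recursively, in this order, starting from $n_0=0$. Put
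$$a_j=2^{-j}\min\{\varepsilon/8,\zeta_1,\dots,\zeta_{j-1}\},$$
and define $T_j$ by (13). By (16), there is $n_j>n_{j-1}$ such that
$$\mathbb P\Big(\max_{i\le j}\|w_{n_j}[U](z_i)-P_jz_i\|<2^{-j}\Big)>1-2^{-j}\tag{17}$$
holds for $U=T_j$.

There is $\zeta_j>0$ such that (17) holds for every continuous $U:H\to H$ with $d(U,T_j)\le\zeta_j$. Indeed, if $d(U_k,T_j)\to0$, then Lemma 2.1(ii) and Fatou's lemma show that (17) holds for $U_k$ when $k$ is large. Finally, put $\delta_j=\min\{2^{-j},\zeta_j/4\}$.

**Step 4. The limit operator.** Define
$$F=\sum_{j\ge1}a_jW_{j,\delta_j},\qquad T=I-F.$$
Since $\sum a_j\le\varepsilon/8$, (12) shows that $F$ is well defined, $\varepsilon$-Lipschitz and zero at the origin. By (9) with $k=0$,
$$\|F(x)\|^2\le\sum_ja_j\|W_{j,\delta_j}(x)\|^2\le\langle F(x),x\rangle.\tag{18}$$
Let $x\ne0$. As $\tau_j(x)\to0$ and $\delta_j\to0$, we have $\rho_{j,\delta_j}(x)>0$ for large $j$. Then (10) gives $\langle F(x),x\rangle>0$. Hence $Fix(T)=\{0\}$, and $T$ is directed by (18). This proves (i).

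By (12) and the choices in Step 3,
$$d(T,T_j)\le2a_j\delta_j+\sum_{k>j}a_k\le\zeta_j.$$
So (17) holds with $U=T$ for every $j$. By the Borel–Cantelli lemma, almost surely,
$$\lim_{j\to\infty}\|w_{n_j}[T](z_i)-P_jz_i\|=0,\quad\forall i\ge1.$$
Fix a realization of the words with this property. The set
$$\{u:u^{(0)}\ne0\}\cap\bigcap_{m\ge1}\bigcup_{j\ge m}\big\{u:\|w_{n_j}[T](u)-P_ju\|<1/m\big\}$$
is a $G_\delta$. It is dense because it contains every $z_i$ with $z_i^{(0)}\neq0$.

For $u$ in this set, $x_{n_j}-P_ju\to0$ along a subsequence. Also $P_ju\rightharpoonup\frac r2e_0$, where $r\ne0$ is the point of $[-1,1]$ nearest to $u^{(0)}$. This proves (ii). □

In particular, no sequence of words finds the nearest fixed point of every Lipschitz directed operator: either (C) fails or Theorem 3.1 applies. For the method (3), the second alternative holds.

**Corollary 3.1.** *Let $L>1$ and $\mu\in(0,1)$, and let $\alpha_n,\eta_n,\beta_n,\gamma_n\in(0,1)$ be bounded away from zero. Take $H_1=H_2=\ell^2$, $A=B=I$ and $f=g=0$. There are an $L$-Lipschitz directed operator $\psi$ and a point $u$ such that, with $\varphi=I$, $\phi\equiv u$ and $x_0=u$, we have $\Gamma=\{0\}$, while the sequence (3) does not converge weakly to $0$. The same is true with the roles of $\psi$ and $\varphi$ exchanged.*

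*Proof.* For $\psi=T$ and $\varphi=I$, the method becomes
$$y_n=\lambda_nu+(1-\lambda_n)x_n,\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nT\big((1-\gamma_n)y_n+\gamma_nTy_n\big).\tag{19}$$
This has the form (8). If $T$ is directed and $q\in Fix(T)$, then (5) and convexity give
$$\|x_{n+1}-q\|^2\le\|y_n-q\|^2-\beta_n\gamma_n\|y_n-Ty_n\|^2.$$
No Lipschitz constant enters this estimate. In finite dimensions, continuity of $T$ gives (7), so Lemma 2.3 yields (C). Apply Theorem 3.1 with $\varepsilon=\min\{1,L-1\}$.

For $\psi=I$ and $\varphi=T$, the pair $(s_n,x_{n+1})$ obeys the recursion (19) for $(x_n,y_n)$, with $\mu\alpha_{n+1}$ and $\eta_{n+1}$ in place of $\beta_n$ and $\gamma_n$. The same argument applies. □

A directed operator is both quasi-nonexpansive and demicontractive. Thus [18, Remark 3.1] fails for all three classes unless a further hypothesis is added.

We turn to the positive result, for the full problem (1), (2). Let $\psi$ and $\varphi$ be $L$-Lipschitz and quasi-pseudocontractive. Take $\sigma\in(0,2\omega)$, take $\mu>0$ with $\mu\|A\|^2\le1$, and form $\widetilde\psi,\widetilde\varphi$ as in Lemma 2.4. Put
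$$K=I-\mu A^*(I-\widetilde\varphi)A,\qquad S=\tfrac13\big(J+K+\widetilde\psi\big).$$

**Algorithm 3.2.** *Fix averaging words $\{w_n\}$. Starting from $x_0\in H_1$, compute*
$$\begin{cases}y_n=\lambda_n\phi(x_n)+(I-\lambda_nB)x_n,\\ x_{n+1}=w_n[S](Sy_n),\quad n\ge0.\end{cases}\tag{20}$$

By a *random problem* we mean a family of such data, indexed by a complete probability space $(\Xi,\mathcal F,\mathbb P)$, with $H_1$ fixed and separable. We require $\Gamma_\xi\neq\emptyset$ for all $\xi\in\Xi$. We also require $x_0$, $Sx$, $\phi(x)$ and $Bx$ to be measurable in $\xi$ for each $x$. The sequence $\{\lambda_n\}$ does not depend on $\xi$.

**Theorem 3.2.** *For every random problem, there is a deterministic sequence of averaging words for which Algorithm 3.2 has both of the following properties.*

(i) *It converges strongly to $q^\dagger$ for almost every $\xi$.*

(ii) *It converges strongly to $q^\dagger$ for all data as above, whether or not they belong to the family, for which $I-\psi$ and $I-\varphi$ are demiclosed at zero.*

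*Proof.* Let $q\in\Gamma$. Expanding $\|Kx-q\|^2$ and using $\mu\|A\|^2\le1$, we get
$$\|Kx-q\|^2\le\|x-q\|^2+\mu\big(\|\widetilde\varphi(Ax)-Aq\|^2-\|Ax-Aq\|^2\big).$$
By Lemmas 2.4 and 2.5 and convexity, there is $c>0$ such that
$$\|Sx-q\|^2\le\|x-q\|^2-c\Delta(x),\tag{21}$$
where
$$\Delta(x)=\|x-Jx\|^2+\|x-\psi(x)\|^2+\|Ax-\varphi(Ax)\|^2.$$
Thus the continuous operator $S$ is quasi-nonexpansive with $Fix(S)=\Gamma$. By Lemma 2.1(iii), the sequence (20) satisfies the first hypothesis of Lemma 2.3 with $d_n=c\Delta(y_n)$, whatever the averaging words are. Under the assumption in (ii), Lemma 2.5 and the weak continuity of $A$ give (7). This proves (ii).

For (i), we choose the words recursively. Suppose that $w_0,\dots,w_{n-1}$ have been chosen. The operators $S$, $\phi$, $B$ are measurable in $\xi$ and continuous in $x$, hence jointly measurable. So $b(\xi)=S_\xi y_n(\xi)$ is measurable, and Lemma 2.6 supplies a measurable $p$ with $p(\xi)\in\Gamma_\xi$. Put
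$$d\nu=\frac{d\mathbb P}{1+\|b\|^2+\|p\|^2},\qquad\mathcal H=L^2(\nu;H_1),\qquad(\mathbf Sz)(\xi)=S_\xi z(\xi).$$
Then $b,p\in\mathcal H$, and
$$\|(\mathbf Sz)(\xi)-p(\xi)\|\le\|z(\xi)-p(\xi)\|.\tag{22}$$
Hence $\mathbf S$ maps $\mathcal H$ into itself. Every convergent sequence in $\mathcal H$ has a subsequence that converges almost everywhere with a square-integrable majorant. By (22) and dominated convergence, $\mathbf S$ is therefore continuous.

Let $D$ be the closure in $\mathcal H$ of
$$\{w[\mathbf S](b):w\text{ is an averaging word}\}.$$
The rules for forming words and the continuity of $\mathbf S$ show that $D$ is convex and $\mathbf S(D)\subset D$.

We now use a nearest point argument familiar from the theory of attractive points [13]. Let $z_n=proj_D(p)$. By (22), the point $\mathbf Sz_n\in D$ is no farther from $p$ than $z_n$ is. Uniqueness of the projection gives $\mathbf Sz_n=z_n$, that is, $z_n(\xi)\in\Gamma_\xi$ almost surely.

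Since $z_n\in D$, it is the almost everywhere limit of a sequence of elements $w[\mathbf S](b)$. The measures $\nu$ and $\mathbb P$ have the same null sets. We can therefore choose one averaging word $w_n$, independent of $\xi$, such that
$$\mathbb P\big(\|x_{n+1}-z_n\|>2^{-n}\big)<2^{-n}.$$
This completes the recursion.

By the Borel–Cantelli lemma, $\operatorname{dist}(x_n,\Gamma)\to0$ almost surely. Since $y_n-x_n\to0$ and $\Gamma$ is weakly closed, every weak cluster point of $\{y_n\}$ then lies in $\Gamma$. Thus (7) holds almost surely, and Lemma 2.3 proves (i). □

**Remark 3.1.** The last proof also applies with $S$ replaced by a continuous directed operator $T$, with $\Delta(x)=\|x-Tx\|^2$, $B=I$ and $\phi\equiv x_0=u$. It then produces an instance of Algorithm 3.1 that satisfies (C). So every random iteration satisfying (C) fails almost surely on some operator, whereas every random pair $(T,u)$ is solved almost surely by some such iteration. In particular, no countable list of pairs $(T,u)$ contains a counterexample to each iteration.

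**Remark 3.2.** Corollary 3.1 persists under the usual inertial modification. In the formula for $y_n$ in (19), replace $x_n$ by $x_n+\theta_n(x_n-x_{n-1})$, where $x_{-1}=x_0$ and
$$\theta_n=\min\{1,\epsilon_n/\|x_n-x_{n-1}\|\},\qquad0<\epsilon_n=o(\lambda_n).$$
The added term, taken to be zero when $x_n=x_{n-1}$, is a continuous function of $x_n-x_{n-1}$. So the iterates keep the continuity property in Lemma 2.1(ii). In Step 2 this term lies in $E_j$ and is $o(\lambda_n)$ in the norm $\|\cdot\|_*$, so Lemma 2.3 still gives (16). The proof of Theorem 3.1 uses nothing else about the iteration.

**Remark 3.3.** The Lipschitz constant $1+\varepsilon$ of $T$ in Theorem 3.1 cannot be lowered to $1$, because Halpern's iteration converges strongly for nonexpansive operators [15]. Condition (C), however, involves all Lipschitz constants and specifies the limit. We leave open the case of iterations that are required to work only below a given Lipschitz constant $L>1$, and that of iterations allowed to converge to an arbitrary fixed point.

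## REFERENCES

[1] H.H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, J. Nonlinear Convex Anal., **15**(2014), 129–135; arXiv:1211.1639.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).

[3] H.H. Bauschke and T.T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491 (2026).

[4] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math., vol. 580, Springer (1977).

[5] Y. Censor and A. Segal, *The split common fixed point problem for directed operators*, J. Convex Anal., **16**(2009), 587–600.

[6] P.L. Combettes and L.E. Glaudin, *Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods*, SIAM J. Optim., **27**(2017), 2356–2380.

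[7] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22**(1975), 81–86.

[8] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57**(2004), 35–61.

[9] S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc., **44**(1974), 147–150.

[10] P.E. Maingé, *The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces*, Comput. Math. Appl., **59**(2010), 74–79.

[11] G. Marino and H.K. Xu, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **318**(2006), 43–52.

[12] A. Moudafi, *The split common fixed-point problem for demicontractive mappings*, Inverse Probl., **26**(2010), Art. No. 055007.

[13] W. Takahashi and Y. Takeuchi, *Nonlinear ergodic theorem without convexity for generalized hybrid mappings in a Hilbert space*, J. Nonlinear Convex Anal., **12**(2011), 399–406.

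[14] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341**(2008), 276–286.

[15] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., **58**(1992), 486–491.

[16] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240–256.

[17] Y. Yao, Y.C. Liou and J.C. Yao, *Split common fixed point problem for two quasi-pseudo-contractive operators and its algorithm construction*, Fixed Point Theory Appl., **2015**(2015), Art. No. 127.

[18] X. Zhao and T.-C. Yin, *An iterative approach for the solution of the variational inclusion and the split fixed point problem*.
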